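\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\vs}{\mathcal{V}}
\newcommand{\es}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{Worst-Case and Expected Convergence Times for Distributed Asynchronous Shortest-Path}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Routing protocols, motion planners and sensor networks all need agents to know how far they are from a set of targets. Let $\gs=(\vs,\es)$ be a directed graph on $n$ vertices with edge lengths $e_{ij}$, and let $S\subsetneq\vs$ be a nonempty set of sources.

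\begin{prob}\label{prob}
For each agent $i\in\vs$, compute the least length $d_i^*$ of a path that starts at $i$ and stops on reaching $S$.
\end{prob}

The Adaptive Bellman--Ford (ABF) algorithm solves Problem~\ref{prob} by repeating
\[
d_i\leftarrow 0\quad(i\in S),\qquad d_i\leftarrow\min_{j:(i,j)\in\es}(d_j+e_{ij})\quad(i\notin S).
\]
It converges from arbitrary initial values, even when the agents share no clock \cite{B82,BT89}. Mo, Dasgupta and Beal \cite{MDB19} bounded its convergence time and its sensitivity to noise in the synchronous case. Miller, Bianchi and D\"orfler \cite{MBD25} treated an asynchronous model in which Update, Write and Read instructions recur within windows of $P_\Us$, $P_\Ws$ and $P_\Rs$ steps. For positive lengths and $P=P_\Us+P_\Ws+P_\Rs$, they proved that overestimates and underestimates vanish by the respective times
\begin{equation}\label{eq:old}
P\,\Dc(\gs)\qquad\text{and}\qquad P\left\lceil\frac{d^*_{\max}-D^{\min}(0)}{e_{\min}}\right\rceil .
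\end{equation}
Here $\Dc(\gs)$ is the largest number of vertices on a shortest path to $S$, $d^*_{\max}$ is the largest distance, $e_{\min}$ is the smallest length, and $D^{\min}(0)$ is the smallest initial value that is an underestimate.

The second bound can exceed the true worst case by an arbitrary factor, and neither applies to clocks with unbounded gaps. Expected convergence times under uniform or Poisson timing are posed as an open problem in \cite{MBD25}. This paper addresses both issues.

Other work on ABF gives exponential input-to-state stability under bounded delays \cite{MYHD23} and prescribed-time stabilization of a continuous-time variant \cite{MQD26}. The role of cycle means in \emph{synchronous} convergence is classical; see \cite[Sec.~4.1]{BT89} and the max-plus transience bounds of \cite{CFN12}. Random timing has been studied for message counts \cite{TS95} and for max-consensus \cite{St26}. Closest to our probabilistic results are the bounds of Rajsbaum and Sidi \cite{RS94} on the long-run rate of a synchronizer with exponential delays, and the analysis in \cite{ABSG09} of the time until a random sequence contains \emph{all} words of a given length as subsequences. We need this waiting time for an arbitrary family of words with unequal letter rates. Our entropy functional is modelled on the majorizing measures of Fernique and Talagrand \cite{T14}. Their theory does not apply directly, because the wait for a letter depends on when the preceding letters were matched.

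\medskip
\textbf{Contributions:} Call a state \emph{rising} if no instruction would lower any of its entries. The state left by a link failure is rising, and so is the worst state of any given error norm.
\begin{itemize}
\item For positive windows, which may differ between instructions, we find the \emph{exact} worst-case time for underestimates to vanish, on every graph and from every initial state. We do the same for overestimates when all initial values are too large. Only cycles, rather than edges, need positive length.
\item For independent Poisson clocks with any three Update, Write and Read rates, we determine the expected convergence time from every rising state, on every graph, up to universal constants. It is the worst-case formula, with mean gaps in place of windows, plus an entropy term. The upper bound holds for underestimates from every initial state. If the rates are arbitrary and occupy $q$ dyadic scales, the two bounds differ by a factor $O(\log 2q)$.
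\item From rising states, we obtain the expected time within a factor $3$ for equal Poisson rates, with the exact leading constant when entropy dominates. For uniform timing we obtain it within a factor $2e$.
\item We show that the exact threshold for tolerable negative noise is the minimum cycle mean. The condition in \cite{MDB19,MBD25} uses $e_{\min}$ instead.
\end{itemize}

Section~\ref{sec:pre} describes the model. Sections~\ref{sec:det} and~\ref{sec:rand} give the worst-case and expected bounds, and Section~\ref{sec:rob} treats noise. Section~\ref{sec:mpp} covers most probable paths, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices. Logarithms are natural, and $\asymp$ means equality up to universal constant factors.

\section{Preliminaries}\label{sec:pre}

\subsection{Asynchronous Execution}

We use the model of \cite{MBD25}. Each vertex has an internal buffer $d_i$, and each edge $(i,j)$ has an outbox $m_{ij}$ and an inbox $d_{ij}$. The instructions are
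\begin{align*}
\text{Write}(i,j):&\quad m_{ij}\leftarrow d_j, \qquad\qquad \text{Read}(i,j):\quad d_{ij}\leftarrow m_{ij},\\
\text{Update}(i):&\quad d_i\leftarrow \begin{cases}\min_{j:(i,j)\in\es}(d_{ij}+e_{ij})& i\notin S\\ 0& i\in S.\end{cases}
\end{align*}
Let $\X$ be the set of buffers and $D=(D_x)_{x\in\X}$ their contents. Each buffer $x$ is overwritten by exactly one instruction, and we say that $x$ \emph{fires} when that instruction runs.

The \emph{buffer graph} on $\X$ has arcs $d_j\to m_{ij}\to d_{ij}$ of weight $0$ and, for $i\notin S$, \emph{Update arcs} $d_{ij}\to d_i$ of weight $e_{ij}$. Write $w_{yx}$ for the weight of $y\to x$. The buffers $d_i$ with $i\in S$ are called \emph{roots}. Firing $x$ replaces $D_x$ by
\[
F_x(D)=\begin{cases}\min_{y\to x}(D_y+w_{yx})& x\text{ not a root}\\ 0& x\text{ a root.}\end{cases}
\]
The target state $D^*$ holds $d_j^*$ in each of $d_j$, $m_{ij}$ and $d_{ij}$. Thus $D^*_x$ is the least weight of a walk from a root to $x$, and $F(D^*)=D^*$.

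A \emph{schedule} is a sequence of firings in which every buffer appears infinitely often. Its time stamps are positive, nondecreasing and unbounded. Firings with the same stamp form an ordered queue, which resolves race conditions. The state after all firings stamped at most $t$ is $D(t)$. The initial state $D^0=D(0)$ has entries in $\mathbb R\cup\{+\infty\}$.

\subsection{Assumptions}

Assumption A1 is in force throughout. The other three are alternative timing models.
\begin{itemize}
\item[\textbf{A1}] Every vertex has a path to $S$, and every directed cycle avoiding $S$ has positive length.
\item[\textbf{A2}] (Bounded windows.) Stamps are integer steps. Each buffer $x$ fires at most once per step, and at least once in any $P_x\ge1$ consecutive steps. Queue orders are arbitrary.
\item[\textbf{A3}] (Poisson timing.) The buffers fire according to independent Poisson processes with mean gaps $\mu_x>0$.
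\item[\textbf{A4}] (Uniform timing.) The gaps between firings of $x$, counted from step $0$, are uniform on $\{1,\dots,P_x\}$. All gaps are independent, and each queue is independently put in uniformly random order.
\end{itemize}
Model A4 is the one simulated in \cite{MBD25}, and it implies A2. Windows or means are \emph{typed} if they depend only on the kind of instruction. For typed windows we put $P=P_\Us+P_\Ws+P_\Rs$.

Let $\bar e$ be the \emph{minimum cycle mean}, the least ratio of length to number of edges among cycles avoiding $S$. If there is no such cycle, put $\bar e=\infty$. In all cases $\bar e\ge e_{\min}$.

\section{Finite-Time Convergence Bounds}\label{sec:det}

\subsection{Overestimates and Underestimates}

The largest overestimate and underestimate are
\[
\Delta^\pm(t)=\max\Big\{0,\ \max_{x\in\X}\pm(D_x(t)-D_x^*)\Big\}.
\]
Let $T^\pm$ be the first time from which $\Delta^\pm$ stays zero. The convergence time is $T=\max(T^+,T^-)$.

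\subsection{Some Definitions}

A \emph{word} is a finite sequence $\pi=(x_1,\dots,x_L)$ of buffers, and $|\pi|=L$. Its \emph{completion time} $\tau(\pi)$ is the first time at which the firings so far contain $\pi$ as a subsequence. This time is attained greedily: the $r$th \emph{matched firing} is the first firing of $x_r$ after the $(r-1)$th matched firing. We write $P(\pi)=\sum_rP_{x_r}$ and $\mu(\pi)=\sum_r\mu_{x_r}$.

\begin{defn}
A \emph{chain} is a nonempty word $\pi=(x_1,\dots,x_L)$ that is a walk in the buffer graph. Its weight $w(\pi)$ is the sum of its arc weights. It is \emph{tight} if $x_1$ is a root and $w(\pi)=D^*_{x_L}$. It is \emph{deficient} if
\[
D^0_{x_1}+w(\pi)<D^*_{x_L}.
\]
The set of deficient chains is $\Pi$, and $N=|\Pi|$.
\end{defn}

A deficient chain is a route along which an initial underestimate can travel and still arrive as an underestimate. Cutting a chain at its Update arcs splits it into \emph{blocks}, each a piece of a triple $(d_j,m_{ij},d_{ij})$. Let $h$ be the largest number of blocks in a deficient chain. Maxima over an empty $\Pi$ are zero.

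\begin{defn}
A state $D$ is \emph{rising} if $D\le F(D)$ entrywise.
\end{defn}

\begin{exmp}\label{ex:rising}
Substitution shows that the following states are rising:
\begin{enumerate}
\item the old steady state, after some lengths have increased or some edges have been deleted;
\item $D^*-r\mathbf 1$ for $r\ge0$;
\item when lengths are nonnegative, $\min(D^*,a\mathbf 1)$ for $a\in\mathbb R$, and in particular the zero state.
\end{enumerate}
\end{exmp}

\subsection{Exact Worst-Case Bounds}

The first step separates the lengths from the timing.

\begin{lem}\label{lem:word}
The set $\Pi$ is finite, with $h\le n+\Delta^-(0)/\bar e$. For every schedule:
\begin{enumerate}
\item[(i)] $T^-\le\max_{\pi\in\Pi}\tau(\pi)$. If $D^0$ is rising, then $T=T^-=\max_{\pi\in\Pi}\tau(\pi)$.
\item[(ii)] $T^+\le\max_x\min\{\tau(\pi):\pi\text{ tight and ending at }x\}$, with equality if $D^0>D^*$ in every entry.
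\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{app:word}. \end{proof}

The inequality in (ii) is the familiar path-relaxation property of Bellman--Ford. Now define
\[
\Lambda_P=\max_{\pi\in\Pi}P(\pi),\qquad \theta_x=\min\{P(\pi):\pi\text{ tight and ending at }x\},\qquad \Theta_P=\max_x\theta_x .
\]

\begin{thm}\label{thm:det}
Let the maxima below range over all schedules satisfying A2. For every initial state,
\[
\max T^-=\Lambda_P,\qquad \max T^+\le\Theta_P .
\]
The second relation is an equality if $D^0>D^*$ in every entry.
\end{thm}
\begin{proof} See Appendix~\ref{app:det}. \end{proof}

\begin{cor}\label{cor:explicit}
For typed windows,
\[
\Theta_P\le P\Dc(\gs),\qquad \Lambda_P\le Ph\le P\big(n+\Delta^-(0)/\bar e\big).
\]
If lengths are positive and $\Pi$ is nonempty, then $Ph$ is at most the second bound in \eqref{eq:old}. If $D^0=D^*-r\mathbf 1$ with $r>0$, then $|\Lambda_P/P-r/\bar e|\le n$.
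\end{cor}
\begin{proof}
Each block contributes at most $P$, and a tight chain has one block per vertex of a shortest path. A deficient chain with $k+1$ blocks has $D^{\min}(0)+ke_{\min}<d^*_{\max}$, which gives the comparison with \eqref{eq:old}.

For the last claim we may assume $\bar e<\infty$. Take a cycle of mean $\bar e$ with $c\le n$ edges. The chain that follows the corresponding buffer cycle $\lceil r/(c\bar e)\rceil-1$ times is deficient, and it has $P(\pi)\ge P(r/\bar e-c)$.
\end{proof}

\begin{rmk}
In \cite{MBD25}, the values $P_\Ws=0$ and $P_\Rs=0$ encode sorted queues. A block still completes within $P$ steps, so Lemma~\ref{lem:word} still gives $T^-\le Ph$ and $T^+\le P\Dc(\gs)$. We claim exactness only for positive windows.
\end{rmk}

The next corollary shows that estimates for rising states also settle the worst case over initial states.

\begin{cor}\label{cor:worst}
Fix any schedule and $r>0$. Among initial states with $\|D^0-D^*\|_\infty\le r$, the time $T$ is largest at $D^*-r\mathbf 1$. If lengths are nonnegative, then among initial states whose underestimates all have value at least $a$, the time $T^-$ is largest at $\min(D^*,a\mathbf 1)$.
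\end{cor}
\begin{proof}
Each named state is rising and is the least element of its class, so it has the largest set $\Pi$. For $D^*-r\mathbf 1$, this set also contains every tight chain. Apply Lemma~\ref{lem:word}.
\end{proof}

\section{Expected Convergence Bounds}\label{sec:rand}

In the three theorems of this section we assume that $\Pi$ is nonempty, since otherwise $T^-=0$.

\subsection{Poisson Timing}

The analogue of $\Lambda_P$ is $\Lambda_\mu=\max_{\pi\in\Pi}\mu(\pi)$. It misses one effect: when there are many chains, some are completed unusually late. To measure this, let $\pi^s$ be the word obtained from $\pi$ by erasing every letter $x$ with $\mu_x\le s$. For a finite nonempty set $A$ of words, put
\begin{equation}\label{eq:gamma}
\Gamma(A)=\max_\nu\int_0^\infty H_\nu(\pi^s)\,ds,\qquad \Gamma=\Gamma(\Pi).
\end{equation}
Here $\nu$ ranges over probability laws on $A$, and $H_\nu(\pi^s)$ is the Shannon entropy of $\pi^s$ when $\pi$ has law $\nu$. If $N(s)$ counts the distinct words $\pi^s$ with $\pi\in\Pi$, then
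\begin{equation}\label{eq:count}
\sup_{s>0}s\log N(s)\le\Gamma\le\int_0^\infty\log N(s)\,ds .
\end{equation}
For the left inequality, choose $\nu$ so that $\pi^s$ is uniform and note that the integrand in \eqref{eq:gamma} is nonincreasing. In particular $\Gamma=\mu\log N$ when all means equal $\mu$.

Let $q$ be the number of intervals $(2^k,2^{k+1}]$, $k\in\mathbb Z$, that contain some $\mu_x$.

\begin{thm}\label{thm:poisson}
Under A3, every initial state satisfies
\[
\E T^-\le(31+8\log q)\Lambda_\mu+16\,\Gamma .
\]
Every rising initial state satisfies $\E T=\E T^-\ge\max\{\Lambda_\mu,\ \Gamma/\log4\}$. In particular, for typed means and a rising initial state,
\begin{equation}\label{eq:main}
\tfrac25(\Lambda_\mu+\Gamma)\le\E T\le40(\Lambda_\mu+\Gamma).
\end{equation}
\end{thm}
\begin{proof} See Appendix~\ref{app:poisson}. \end{proof}

The constants in \eqref{eq:main} do not depend on the graph, the lengths, or the ratios between the three rates. Equal rates allow sharper constants and tail bounds.

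\begin{thm}\label{thm:equal}
Assume A3 with all means equal to $\mu$, and let $D^0$ be rising. With $Z=1+\sum_{\pi\in\Pi}3^{|\pi|}$,
\[
\tfrac12\mu\log Z\le\E T\le\tfrac32\mu\log Z .
\]
For $\eta\in(0,1)$ and $u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:tail}
\frac{\log N-3h\log(1/\eta)-u}{1+\eta}\le\frac T\mu\le\frac{\log N+3h\log(1/\eta)+u}{1-\eta}.
\end{equation}
Along any sequence of such instances with $(\log N)/h\to\infty$, we have $T/(\mu\log N)\to1$ in probability and $\E T/(\mu\log N)\to1$.
\end{thm}
\begin{proof} See Appendix~\ref{app:equal}. \end{proof}

\begin{cor}\label{cor:degree}
Assume A3, and let each vertex of $\gs$ have in-degree at most $\delta$. From every initial state,
\[
\E T=O\Big(\mu_{\max}\big(h\log(2\delta)+\Dc(\gs)+\log n\big)\Big),\qquad \mu_{\max}=\max_x\mu_x .
\]
\end{cor}
\begin{proof} See Appendix~\ref{app:equal}. \end{proof}

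\subsection{Uniform Timing}

With uniform gaps there is no entropy term, and the expected time is comparable to the worst case.

\begin{thm}\label{thm:unif}
Under A4, every rising initial state satisfies $\Lambda_P/(2e)\le\E T\le\Lambda_P$.
\end{thm}
\begin{proof} See Appendix~\ref{app:unif}. \end{proof}

\section{Robustness}\label{sec:rob}

\subsection{Noise Model}

As in \cite{MBD25}, each use of an arc of kind $a\in\{\Us,\Ws,\Rs\}$ adds to its weight an arbitrary number from an interval $[\epsilon^a_{\min},\epsilon^a_{\max}]$ containing $0$. Put $\epsilon_{\min}=-\sum_a\epsilon^a_{\min}$ and $\epsilon_{\max}=\sum_a\epsilon^a_{\max}$.

The \emph{lower} and \emph{upper systems} use the same schedule and initial state as the noisy one, with all noise fixed at the lower and upper endpoints respectively. Comparison with these systems is the method of \cite{MDB19,MBD25}.

If $\epsilon_{\min}<\bar e$, both systems have buffer graphs with positive cycles. Let $\underline D^*$ and $\overline D^*$ be their target states. Let $\underline T^-$ be the time $T^-$ of the lower system and $\overline T^+$ the time $T^+$ of the upper system, each relative to its own target. The proofs of Lemma~\ref{lem:word} and of the theorems above allow arbitrary arc weights with positive cycles, so they apply to these times.

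\subsection{Robustness Bounds}

\begin{thm}\label{thm:rob}
Fix any schedule.
\begin{enumerate}
\item[(i)] If $\epsilon_{\min}<\bar e$, then for every initial state and every admissible noise,
\begin{align*}
\Delta^-(t)&\le\|D^*-\underline D^*\|_\infty\le n\,\epsilon_{\min} &&\forall t\ge\underline T^-,\\
\Delta^+(t)&\le\|\overline D^*-D^*\|_\infty\le\Dc(\gs)\,\epsilon_{\max} &&\forall t\ge\overline T^+.
\end{align*}
Both norms are attained under constant noise. Under A2 with typed windows, $\overline T^+\le Pn$ and $\underline T^-\le P\big(n+\Delta^-(0)/(\bar e-\epsilon_{\min})\big)$.
\item[(ii)] If $\epsilon_{\min}=\bar e$, no ultimate bound on $\Delta^-$ holds uniformly over initial states and admissible noises.
\item[(iii)] If $\epsilon_{\min}>\bar e$, a constant noise gives $\Delta^-(t)\to\infty$ from every finite initial state.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:rob}. \end{proof}

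\section{Most Probable Path}\label{sec:mpp}

Suppose that edge $(i,j)$ delivers a message with probability $p_{ij}\in(0,1]$. The substitution $e_{ij}=-\log p_{ij}$ turns the most probable path problem into Problem~\ref{prob}; see \cite{MBD25}. Let $\rho$ be the largest geometric mean of the probabilities around a cycle avoiding $S$, and suppose $0<\rho<1$. Then $\bar e=-\log\rho$.

Let $p^*$ be the smallest optimal delivery probability among the agents. For typed windows and initial probability estimates in $[0,1]$, Theorem~\ref{thm:det} and Corollary~\ref{cor:explicit} give
\[
T\le P\big(n+\log p^*/\log\rho\big).
\]
This remains finite when individual links are perfect. The state with all estimates equal to $1$ is rising, so the two-sided bounds of Section~\ref{sec:rand} apply to it.

\section{Examples}\label{sec:ex}

All three examples start from the zero state, and windows are typed.

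\begin{exmp}
Take the path $3\to2\to1$ with $S=\{1\}$, $e_{21}=1$ and $e_{32}=\alpha\in(0,1)$. The longest deficient chain is $(d_2,m_{32},d_{32},d_3)$, so the worst-case convergence time is $P+P_\Us$. The bound \eqref{eq:old} is $P\lceil1+1/\alpha\rceil$, which diverges as $\alpha\to0$.
\end{exmp}

\begin{exmp}\label{ex:reg}
Let $n-1$ agents form a digraph with unit lengths and all in- and out-degrees equal to $\delta\ge1$. Join each agent to a single source by an edge of integer length $R\ge1$. The deficient chains are the chains among these agents with at most $R$ blocks. Hence $h=R$ and $\Lambda_P=PR$, and uniform timing gives $\E T\asymp PR$.

There are $(n-1)\delta^R$ deficient chains with $3R$ letters. Every other one arises from these by deleting a suffix and at most two initial letters, so
\[
(n-1)\delta^R\le N\le9R(n-1)\delta^R .
\]
Poisson timing with common mean $\mu$ therefore gives $\E T\asymp\mu(R\log(2\delta)+\log n)$. As $\delta\to\infty$, Theorem~\ref{thm:equal} sharpens this to
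\[
\E T=(1+o(1))\,\mu(R\log\delta+\log n).
\]
Replacing windows by mean gaps in \eqref{eq:old} would predict $3\mu R$, which is too small by an unbounded factor.
\end{exmp}

\begin{exmp}
In Example~\ref{ex:reg}, let the agents form a complete digraph, with $n\ge4$. Let $k\ge1$ of them Update with mean gap $\mu_1$, and give every other instruction the mean gap $\mu_2<\mu_1$. Then $\mu_1R/2\le\Lambda_\mu\le3\mu_1R$. We have $N(s)=N$ for $s<\mu_2$, and $k(k-1)^{R-1}\le N(s)\le(k+1)^R$ for $\mu_2\le s<\mu_1$. Since $q\le2$, Theorem~\ref{thm:poisson} and \eqref{eq:count} yield
\[
\E T\asymp R\big(\mu_1\log(k+1)+\mu_2\log n\big).
\]
\end{exmp}

\section{Conclusion}\label{sec:con}

From a rising state, asynchronous ABF has converged exactly when the schedule contains every deficient chain as a subsequence. Under bounded windows the slowest chain determines the worst case. Under Poisson timing the entropy of the family of chains also contributes.

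Two questions remain. Our probabilistic lower bounds cover rising states, and hence the worst cases in Corollary~\ref{cor:worst}, but not each individual initial state. When the rates occupy many scales, we also leave a gap of order $\log q$ in Theorem~\ref{thm:poisson}.

\appendix

\section{Proof of Lemma~\ref{lem:word}: Reduction to Subsequences}\label{app:word}

\emph{Finiteness.} Let $\pi=(x_1,\dots,x_L)$ be deficient with $k\ge n$ Update arcs. Remove cycles until a simple walk from $x_1$ to $x_L$ remains. This walk has weight at least $D^*_{x_L}-D^*_{x_1}$. It has at most $n-1$ Update arcs, since they enter distinct internal buffers that are not roots. A removed cycle with $c$ Update arcs has weight at least $c\bar e$. Deficiency therefore gives
\[
(k-n+1)\bar e<D^*_{x_1}-D^0_{x_1}\le\Delta^-(0).
\]
A chain with $k$ Update arcs has $k+1$ blocks, so $h\le n+\Delta^-(0)/\bar e$. Deficient chains have at most $3h$ letters, so $\Pi$ is finite.

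\emph{Upper bound in (i).} We prove the following by induction on $j$. If $D_x<D_x^*$ after $j$ firings, then some chain $\pi$ ending at $x$ satisfies $D_x=D^0_{x_1}+w(\pi)$ and is not a subsequence of those firings.

For $j=0$, take $\pi=(x)$. If firing $j+1$ is not a firing of $x$, the same chain works, because its last letter is $x$. Suppose instead that $x$ fires and receives a value below $D^*_x$. Then $x$ is not a root, and a minimizing predecessor $y$ satisfies
\[
D_y+w_{yx}<D^*_x\le D^*_y+w_{yx}.
\]
So $y$ holds an underestimate, whose chain $\pi'$ is not a subsequence of the first $j$ firings. The chain $(\pi',x)$ then has the required value and is not a subsequence of the first $j+1$ firings. This completes the induction. The chains obtained are deficient, so no underestimate exists once all of $\Pi$ is completed.

\emph{Equality in (i).} If $D\le F(D)$, a firing produces a state $D'$ with $D\le D'\le F(D)\le F(D')$. Hence the state is always rising. In particular, roots are always nonpositive, and $D_x\le D_y+w_{yx}$ always holds on every arc. Summing along tight chains gives $D\le D^*$, so $T^+=0$.

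Fix $\pi\in\Pi$ and put $v_r=D^0_{x_1}+w(x_1,\dots,x_r)$. We claim that $D_{x_r}\le v_r$ in every state before the $r$th matched firing. This is clear for $r=1$. If it holds for $r$, the arc inequality gives $D_{x_{r+1}}\le v_{r+1}$ in the same states. The buffer $x_{r+1}\ne x_r$ then keeps its value until the next matched firing, which proves the claim. Thus $D_{x_L}(t)\le v_L<D^*_{x_L}$ for all $t<\tau(\pi)$.

\emph{Part (ii).} Every prefix of a tight chain is tight. By induction on $r$, we have $D_{x_r}\le D^*_{x_r}$ forever after its $r$th matched firing. This gives the upper bound.

If $D^0>D^*$, monotonicity of $F$ gives $D\ge D^*$ throughout. Suppose a firing sets a buffer $x$ that is not a root to $D_x^*$. Its minimizing predecessor $y$ must then satisfy $D_y=D_y^*$ and $D^*_y+w_{yx}=D^*_x$, and $y$ received this value at an earlier firing. Tracing back to a root gives a completed tight chain ending at $x$. \qed

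\section{Proof of Theorem~\ref{thm:det}: Worst-Case Schedules}\label{app:det}

Under A2, the $r$th matched firing occurs at most $P_{x_r}$ steps after the previous one. So $\tau(\pi)\le P(\pi)$, and Lemma~\ref{lem:word} gives both upper bounds.

\emph{Underestimates.} Fix $\pi=(x_1,\dots,x_L)\in\Pi$. Put $c_0=0$ and $c_r=c_{r-1}+P_{x_r}$, and define $v_r$ as in Appendix~\ref{app:word}. Let every buffer fire at every step, except that $x_r$ skips the steps strictly between $c_{r-1}$ and $c_r$. For $1\le r<L$, put $x_{r+1}$ first in the queue of step $c_r$. Every buffer fires at every step $c_r$ with $r\ge1$, so no buffer $x$ skips more than $P_x-1$ consecutive steps. Thus A2 holds.

We claim that $D_{x_r}(t)\le v_r$ for $c_{r-1}\le t<c_r$. This is clear for $r=1$. At step $c_r$ the buffer $x_{r+1}$ fires first, so it receives a value at most $D_{x_r}(c_r-1)+w_{x_rx_{r+1}}\le v_{r+1}$. It does not fire again before step $c_{r+1}$, which proves the claim. Hence $\Delta^-(c_L-1)>0$ and $T^-\ge c_L=P(\pi)$.

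\emph{Overestimates.} Let each $x$ fire at every step except those strictly between $\theta_x-P_x$ and $\theta_x$. Order each queue by decreasing $\theta_x$. This schedule satisfies A2.

We claim that along any tight chain, the matched firing of each letter $x$ occurs no earlier than step $\theta_x$. This holds for the root, where $\theta_x=P_x$. Let $y$ immediately precede $x$ in the chain. Then $\theta_x\le\theta_y+P_x$, so by induction $y$ is matched no earlier than step $\theta_y\ge\theta_x-P_x$. If $x$ were matched before step $\theta_x$, both would be matched at step $\theta_y=\theta_x-P_x$. This is impossible, because $x$ precedes $y$ in that queue. When $D^0>D^*$, Lemma~\ref{lem:word}(ii) now gives $T^+\ge\Theta_P$. \qed

\section{Proof of Theorem~\ref{thm:poisson}: Poisson Timing}\label{app:poisson}

For a finite nonempty set $A$ of words, write $\tau_A=\max_{\pi\in A}\tau(\pi)$. The empty word $\varnothing$ is allowed and has $\tau(\varnothing)=0$. By Lemma~\ref{lem:word}, it suffices to bound $\E\tau_\Pi$ from both sides. Inequality \eqref{eq:main} then follows from $q\le3$, $31+8\log3<40$ and $1+\log4<5/2$.

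\subsection{The Optimal Law}

For a law $\nu$ on $A$, define
\[
\nu_s(\pi)=\nu\{\sigma\in A:\sigma^s=\pi^s\},\qquad I_\nu(\pi)=\int_0^\infty\log\frac1{\nu_s(\pi)}\,ds .
\]
The integral in \eqref{eq:gamma} equals $J(\nu)=\sum_\pi\nu(\pi)I_\nu(\pi)$, where the sum runs over the support of $\nu$.

\begin{lem}\label{lem:eq}
Some strictly positive law $\nu$ on $A$ has $I_\nu(\pi)=\Gamma(A)$ for all $\pi\in A$.
\end{lem}
\begin{proof}
Let $\nu$ maximize the continuous function $J$. Entropy is concave, and $\pi^s=\pi$ for $s<\mu_{\min}=\min_x\mu_x$. If $\nu(\pi)=0$, then mixing in a point mass at $\pi$ with weight $\alpha$ gives a value of at least
\[
(1-\alpha)J(\nu)+\mu_{\min}\,\alpha\log(1/\alpha).
\]
This exceeds $J(\nu)$ for small $\alpha$. Hence $\nu$ is strictly positive, and the partial derivatives $\partial J/\partial\nu(\pi)=I_\nu(\pi)-\mu_{\max}$ are all equal. So $I_\nu$ is constant, and its average is $J(\nu)=\Gamma(A)$.
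\end{proof}

\subsection{Lower Bound}

By the strong Markov property, $\tau(\pi)$ is a sum of independent exponential variables with means $\mu_{x_r}$. Hence $\E\tau_\Pi\ge\Lambda_\mu$.

For the entropy term, let $\partial_x\pi$ be $\pi$ with its first letter removed if that letter is $x$, and $\pi$ itself otherwise. Put $\partial_xA=\{\partial_x\pi:\pi\in A\}$. The set of unmatched suffixes evolves as a finite-state Markov process, which jumps from $A$ to $\partial_xA$ at rate $1/\mu_x$. Started from $A$, it is absorbed at $\{\varnothing\}$ at the integrable time $\tau_A$. Suppose that $f(\{\varnothing\})=0$ and that every state $B$ satisfies $\sum_x\mu_x^{-1}(f(B)-f(\partial_xB))\le c$, where $c>0$. Dynkin's formula then gives
\begin{equation}\label{eq:dynkin}
\E\tau_A\ge f(A)/c .
\end{equation}
The next lemma allows $f=\Gamma(\cdot)$ and $c=\log4$, which proves $\E\tau_\Pi\ge\Gamma/\log4$.

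\begin{lem}
For every finite nonempty set $A$ of words there are $p_x\ge0$ with $\sum_xp_x\le1$ and
\[
\Gamma(\partial_xA)\ge\Gamma(A)-\mu_x\,p_x\log4\qquad\text{for all }x\in\X .
\]
\end{lem}
\begin{proof}
Take $\nu$ from Lemma~\ref{lem:eq}, and let $p_x$ be the $\nu$-probability that a word starts with $x$.

Fix $x$ and partition $A$ into classes $B$ according to the value of $\pi^{\mu_x}$. Let $p_B$ be the conditional probability in $B$ of starting with $x$, so that $\sum_B\nu(B)p_B=p_x$. Split each class into the words that start with $x$ and the rest. Keep the heavier part, breaking ties arbitrarily, and rescale it to mass $\nu(B)$. Call the resulting law $\nu'$.

Let $\pi\in B$ be a kept word. For $s\ge\mu_x$, the set $\{\sigma:\sigma^s=\pi^s\}$ is a union of classes, so $\nu'_s(\pi)=\nu_s(\pi)$. For $s<\mu_x$ this set lies inside $B$, so $\nu'_s(\pi)\le\nu_s(\pi)/\max(p_B,1-p_B)$. Moreover $-\log\max(p,1-p)\le p\log4$ on $[0,1]$: use convexity for $p\le1/2$ and the bound $\log2$ for $p\ge1/2$. Therefore
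\[
I_{\nu'}(\pi)\ge\Gamma(A)-\mu_x\,p_B\log4 .
\]
Averaging over $\nu'$ gives $J(\nu')\ge\Gamma(A)-\mu_xp_x\log4$.

Finally, on kept words $(\partial_x\pi)^s$ determines $\pi^s$. For $s\ge\mu_x$ the two are equal. For $s<\mu_x$, the word $(\partial_x\pi)^s$ determines $(\partial_x\pi)^{\mu_x}=\pi^{\mu_x}$. This identifies the class $B$, and hence whether an initial $x$ was removed. So the image of $\nu'$ under $\partial_x$ loses no entropy at any level $s$, and $\Gamma(\partial_xA)\ge J(\nu')$.
\end{proof}

\subsection{Upper Bound}

Take $\nu$ from Lemma~\ref{lem:eq} for $A=\Pi$. Below, $k$ ranges over the $q$ indices for which $C_k=\{x:2^k<\mu_x\le2^{k+1}\}$ is nonempty. Let $\pi_{(k)}$ be the subword of $\pi$ formed by its letters in $C_k$, and let $\lambda_k$ be its law under $\nu$. Put $\ell_k=2^{k+2}$, so that $2\mu_x\le\ell_k<4\mu_x$ for $x\in C_k$.

For $s\le2^k$, the word $\pi^s$ determines $\pi_{(k)}$, so $\lambda_k(\pi_{(k)})\ge\nu_s(\pi)$. Integrating over the disjoint intervals $(2^{k-1},2^k]$ gives the first of the following bounds, and $\ell_k<4\mu_x$ gives the second. For all $\pi\in\Pi$,
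\begin{equation}\label{eq:two}
\sum_k\ell_k\log\frac1{\lambda_k(\pi_{(k)})}\le8\Gamma,\qquad \sum_k\ell_k|\pi_{(k)}|\le4\Lambda_\mu .
\end{equation}

Fix $k$ and cut time into open slots of length $\ell_k$. A \emph{pattern} for a word $u=(u_1,\dots,u_l)$ over $C_k$ is a pair $g,b\in\mathbb Z_{\ge0}^l$. Starting at time $0$, it skips $g_1$ slots, assigns $b_1$ slots to $u_1$, skips $g_2$ slots, assigns $b_2$ slots to $u_2$, and so on. The pattern \emph{occurs} if no letter fires in a slot assigned to it. Write $|g|$ and $|b|$ for the coordinate sums. The slots are disjoint, so the pattern occurs with probability at most $e^{-2|b|}$.

Put $z=e^{-1/(2q)}$, which satisfies $1-z\ge1/(2q+1)\ge1/(3q)$. Define
\[
Y_k=\sum_u\lambda_k(u)\sum_{g,b}\Big(\frac{1-z}2\Big)^{|u|}z^{|g|}\,2^{-|b|}\,e^{2|b|}\,\mathbf 1\{(g,b)\text{ occurs for }u\}.
\]
Summing the geometric series gives $\E Y_k\le1$. The zero patterns always occur, so $Y_k$ is bounded below by a positive constant. By Jensen's inequality, $\E\log Y_k\le0$.

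Now fix an outcome and any $\pi\in\Pi$. Let its matched times be $t_1<\dots<t_L$, and put $t_0=0$. Assign to each letter $x_r\in C_k$ all slots contained in $(t_{r-1},t_r)$. If there are none, set both of its pattern coordinates to zero. This defines a pattern $(g,b)$ for $\pi_{(k)}$ that occurs, and $|g|\ell_k\le\tau(\pi)$. Bounding $Y_k$ below by this single term, and using $2-\log2\ge1$, we get
\[
|b|\le\log Y_k+\log\frac1{\lambda_k(\pi_{(k)})}+|\pi_{(k)}|\log(6q)+\frac{\tau(\pi)}{2q\ell_k}.
\]
Each waiting interval is longer than its assigned slots by at most $2\ell_k$. Hence
\[
\sum_{r:\,x_r\in C_k}(t_r-t_{r-1})\le\ell_k\big(|b|+2|\pi_{(k)}|\big).
\]
Sum over the $q$ values of $k$ and apply \eqref{eq:two}:
\[
\tau(\pi)\le\sum_k\ell_k\log Y_k+8\Gamma+4\big(2+\log(6q)\big)\Lambda_\mu+\tfrac12\tau(\pi).
\]
The variables $Y_k$ do not depend on $\pi$. Rearranging, maximizing over $\pi$ and taking expectations gives
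\[
\E\tau_\Pi\le16\Gamma+8\big(2+\log(6q)\big)\Lambda_\mu\le16\Gamma+(31+8\log q)\Lambda_\mu .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:equal} and Corollary~\ref{cor:degree}: Exponential Moments}\label{app:equal}

Recall that $\tau(\pi)$ is a sum of $|\pi|$ independent exponential variables with means at most $\mu_{\max}$. So for any finite nonempty set $A$ of words and any $\eta\in(0,1)$,
\begin{equation}\label{eq:up}
\E\,e^{(1-\eta)\tau_A/\mu_{\max}}\le\sum_{\pi\in A}\eta^{-|\pi|}.
\end{equation}

\emph{Proof of the theorem.} Here $T=\tau_\Pi$. Inequality \eqref{eq:up} with $\eta=1/3$ and Jensen's inequality give $\E T\le\frac32\mu\log Z$.

For the lower bounds, start the suffix process $A_t$ of Appendix~\ref{app:poisson} at $A_0=\Pi\cup\{\varnothing\}$. For $\beta>0$, put $Z_\beta(A)=\sum_{\pi\in A}\beta^{|\pi|}$. Let $p_x$ be the fraction of this sum that comes from words starting with $x$. The map $\partial_x$ fixes all other words, and a word $v$ has no preimages besides $v$ and $(x,v)$. Hence
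\begin{equation}\label{eq:ratio}
\frac{Z_\beta(\partial_xA)}{Z_\beta(A)}\ge\max\Big\{1-p_x,\ \frac1{1+\beta}\Big\}.
\end{equation}
For $\beta=3$, it follows that a firing of $x$ lowers $\log Z_3$ by at most
\[
\min\{-\log(1-p_x),\ \log4\}\le\tfrac43p_x\log4\le2p_x .
\]
Then \eqref{eq:dynkin} with $f=\log Z_3$ and $c=2/\mu$ gives $\E T\ge\frac12\mu\log Z$.

For $\beta=\eta$, inequality \eqref{eq:ratio} gives
\[
Z_\eta(A)-Z_\eta(\partial_xA)\le p_xZ_\eta(A)\le(1+\eta)p_xZ_\eta(\partial_xA).
\]
So $f=1/Z_\eta$ satisfies $\sum_x(f(\partial_xA)-f(A))\le(1+\eta)f(A)$. It follows that $e^{-(1+\eta)t/\mu}f(A_t)$ is a bounded supermartingale. Stopping it at $T$, where $f=1$, yields
\[
\E\,e^{-(1+\eta)T/\mu}\le1/Z_\eta(A_0)\le\eta^{-3h}/N .
\]
By \eqref{eq:up}, we also have $\E\,e^{(1-\eta)T/\mu}\le N\eta^{-3h}$. Markov's inequality applied to these two bounds gives \eqref{eq:tail}. Jensen's inequality gives the same bounds for $\E T/\mu$ with $u=0$. For the limits, take $u=\sqrt{\log N}$, pass to the limit with $\eta$ fixed, and then let $\eta\to0$. \qed

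\emph{Proof of the corollary.} Let $A$ consist of $\Pi$ and one tight chain ending at each buffer. Lemma~\ref{lem:word} gives $T\le\tau_A$. The buffer graph branches only at internal buffers, each time in at most $\delta$ ways, so $N\le3h|\X|\delta^h$. Tight chains have at most $3\Dc(\gs)$ letters, and $|\X|\le3n^2$. By \eqref{eq:up} with $\eta=1/3$,
\[
\E T\le\tfrac32\mu_{\max}\log\Big(3n^2\big(3h(27\delta)^h+27^{\Dc(\gs)}\big)\Big),
\]
which has the stated order. \qed

\section{Proof of Theorem~\ref{thm:unif}: Uniform Timing}\label{app:unif}

The upper bound follows from Theorem~\ref{thm:det}. For the lower bound, realize the random queues by moving each firing from its step $t$ to $t-U$, with independent offsets $U$ uniform on $(0,1)$. Fix $\pi\in\Pi$, let $t_1<\dots<t_L$ be its shifted matched times, and put $t_0=0$. Lemma~\ref{lem:word} gives $T\ge t_L$.

Fix $r$ and put $x=x_r$. Condition on the clocks of all other buffers. Condition also on the clock of $x$ up to its last matched firing before position $r$, if there is one. This information determines $t_{r-1}$. Given the other clocks, the index of that firing is a stopping time for the gaps and offsets of $x$. The later gaps and offsets are therefore still independent with their original laws.

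Let $a_k$ be the probability that $x$ fires $k$ steps after that firing, or after step $0$ if there is none. Then $a_0=1$ and $a_k=P_x^{-1}\sum_{i=1}^{P_x}a_{k-i}$ for $k\ge1$, where terms of negative index vanish. For $1\le k\le P_x$ this gives
\[
a_k=P_x^{-1}(1+1/P_x)^{k-1}\le e/P_x,
\]
and the bound extends to all larger $k$ by averaging. So the later firings of $x$ have mean density at most $e/P_x$, and $\Pr(t_r-t_{r-1}\le s)\le es/P_x$ for all $s\ge0$. Integration gives $\E(t_r-t_{r-1})\ge P_x/(2e)$. Sum over $r$ and maximize over $\pi$. \qed

\section{Proof of Theorem~\ref{thm:rob}: Robustness Bounds}\label{app:rob}

\emph{Part (i).} Each firing is monotone in the state and in the weights. By induction, the noisy state stays between the states of the lower and upper systems. This proves the bounds by the two norms. They are attained because the two systems converge to their targets, by Lemma~\ref{lem:word}.

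A tight chain of the lower system is simple, so it has at most $n$ arcs of each kind. A tight chain of the noiseless system has at most $\Dc(\gs)$ arcs of each kind. Evaluating the former with the noiseless weights and the latter with the upper weights gives
\[
0\le D^*_x-\underline D^*_x\le n\,\epsilon_{\min},\qquad 0\le\overline D^*_x-D^*_x\le\Dc(\gs)\,\epsilon_{\max}.
\]
In the lower system, a buffer cycle with $c$ Update arcs has weight at least $c(\bar e-\epsilon_{\min})$. Its initial underestimate is at most $\Delta^-(0)$, since $\underline D^*\le D^*$. The finiteness argument of Appendix~\ref{app:word} and Theorem~\ref{thm:det} now give the bound on $\underline T^-$. Tight chains of the upper system have at most $n$ blocks, so $\overline T^+\le Pn$.

\emph{Parts (ii) and (iii).} Fix the noise at its lower endpoints, and write $\underline w$ for the resulting weights. Let $C$ be the buffer cycle corresponding to a cycle of mean $\bar e$. Its mean arc weight is $-\gamma$, where $\gamma=(\epsilon_{\min}-\bar e)/3\ge0$. We can therefore choose numbers $\phi_x$ with $\phi_x=\phi_y+\underline w_{yx}+\gamma$ on each arc $y\to x$ of $C$.

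Put $M=\max_{x\in C}(D_x-\phi_x)$. A firing of $x\in C$ gives it a value with
\[
D_x-\phi_x\le D_y-\phi_y-\gamma\le M-\gamma,
\]
where $M$ is evaluated before the firing. So $M$ never increases, and it falls by at least $\gamma$ over any interval in which every buffer of $C$ fires. If $\gamma>0$, then $M\to-\infty$, which proves (iii). If $\gamma=0$, start from $D^*-r\mathbf 1$. Then $\Delta^-(t)\ge r-K$ for all $t$, with $K$ independent of $r$, which proves (ii). \qed

\end{document}
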